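# Bid Shading against Multi-Armed Bandit Algorithms in Search Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine can learn click-through rates with a bandit algorithm and then use held-out estimates in a second price auction. The regret and revenue guarantees of this design are computed at the submitted bids. We ask what remains of them when advertisers choose their bids optimally. With three or more advertisers, the leader underbids until the engine can tell its two strongest rivals apart. If those rivals are nearly tied, the regret of UCB becomes linear. No other learning algorithm repairs this: against one best-responding advertiser with tied rivals, uniform exploration has the optimal trade-off between regret and allocation error, up to a constant. With two advertisers, it is the trailing advertiser who underbids. Under a mild condition we find the limiting equilibrium for UCB, and show that its revenue can be an arbitrarily small fraction of the second price revenue.

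## 1 Introduction

A search engine ranks ads by bid times click-through rate (CTR), and it must learn the CTRs from data. Multi-armed bandit (MAB) algorithms are attractive here because they show a clearly inferior ad only $O(\log T)$ times in $T$ rounds. But they decide what is inferior by looking at the bids. A bid therefore also controls how accurately each CTR is measured.

Xu, Qin and Liu [17] studied a MAB learning stage followed by a second price auction. They removed sample selection bias with a held-out click log and obtained almost the oracle revenue. They also observed that the price remains biased upward, because it involves a maximum of noisy estimates. This "estimation of the largest mean" (ELM) bias tempts the leader to underbid. They bounded the gain from doing so and suggested that low regret may conflict with incentive compatibility.

We ask where the advertisers actually bid, and what the regret and revenue are at those bids. A vanishing gain from deviation does not imply a small deviation, and both guarantees turn out to fail.

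The leader wants its rivals measured *accurately*. We determine, up to constants, how much exploration it forces on UCB (Theorem 3.1). We then prove a tight lower bound for all learning algorithms, which establishes the trade-off suggested in [17] (Theorem 3.2 and Corollary 3.1).

A trailing advertiser wants to be measured *inaccurately*, since it can win only by luck. With two advertisers and small CTRs, this drives its equilibrium bid far below its value (Theorem 4.1). The incentive is much stronger when the learning algorithm is asymptotically optimal (Theorem 4.2).

## 2 Setting

There are $n$ ads and one slot. Ad $k$ has CTR $\rho_k$, value per click $v_k\le 1$, bid $b_k$ and *score* $s_k=b_k\rho_k$. As in the incentive analysis of [17], advertisers know the CTRs and the competing bids.

We fix a small $\kappa>0$ and restrict bids to $b_k\in[\kappa,v_k]$, so there is a minimum bid and no overbidding. Except in Section 3.2, we assume that $\rho_k\in[\kappa,1-\kappa]$ and $v_k\rho_k\ge\kappa$ for all $k$, and that $v_1\rho_1\ge v_k\rho_k+\kappa$ for $k\ge2$. We call advertiser 1 the *leader* and number its rivals so that $s_2\ge s_3\ge\cdots$.

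### 2.1 The Two-Stage Game

We use the framework of [17], including its held-out log.

1. The advertisers submit bids.
2. **Learning stage.** In each of $T$ rounds, an algorithm selects an ad and displays it twice. One outcome goes to a *selection log* and the other to a *held-out log*. The algorithm sees only the bids and the selection log. It selects ad $k$ in $T_k\ge1$ rounds.
3. **Auction stage.** Let $\widehat\rho_k$ be the held-out click frequency. The ad with the largest $b_k\widehat\rho_k$ wins and pays $\max_{j\ne k}b_j\widehat\rho_j/\widehat\rho_k$ per click. Ties are broken by a fixed rule, and an ad with $\widehat\rho_k=0$ cannot win.

Given the selection log, the variables $T_k\widehat\rho_k$ are independent $\mathrm{Bin}(T_k,\rho_k)$.

**Definition 2.1.** The *utility* of advertiser $k$ is $u_k=\rho_k\,\mathbb E[\mathbf 1\{k\text{ wins}\}(v_k-\text{price})]$. A bid is an *$\varepsilon$-best response* if no other bid raises $u_k$ by more than $\varepsilon$. The *player-regret* is the least $\varepsilon$ for which truthful bidding is one. The *learning regret* is measured in true values:
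$$R=\sum_k (v_1\rho_1-v_k\rho_k)\,\mathbb E[T_k].$$

Following [17], utility counts only the auction stage, which is taken to be much longer. If it has $H$ impressions, learning-stage payoffs of total size $O(T)$ add $O(T/H)$ to $\varepsilon$.

We write $M=\max_{k\ge2}b_k\widehat\rho_k$. The *ELM bias* is $B=\mathbb E[M]-s_2\ge0$.

### 2.2 Behavior of UCB

*Uniform learning* selects all ads equally often. Bids then have no effect on the estimates, so truthful bidding is dominant.

*UCB* selects each ad once and afterwards selects an ad with the largest index
$$b_k\big(\bar y_k(m)+\gamma\sqrt{L/m}\big),\qquad L=\log T.$$
Here $m$ is the ad's current count and $\bar y_k(m)$ is the mean of its first $m$ selection-log entries. We take $\gamma\ge4$, as in the analysis of [17].

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $n,\gamma,\kappa$, and $T$ is large in terms of these. Put $\Delta_k=\max_js_j-s_k$ and $\tau=3\gamma\sqrt{nL/T}$. The first lemma is a version of the count bounds in [17].

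**Lemma 2.1.** *Under UCB and any bids, there is an event $\Omega$ of probability $1-O(T^{-3})$ on which, for all $k$,*
$$\text{(i) } T_k\le1+\frac{3\gamma^2L}{\Delta_k^2},\qquad \text{(ii) } 2b_k\sqrt{L/T_k}\le\Delta_k+\tau,\qquad \text{(iii) } |b_k\widehat\rho_k-s_k|\le\tfrac23(\Delta_k+\tau).$$
*On $\Omega$, no ad with $\Delta_k\ge5\tau$ wins.*

Let $G=v_1\rho_1-s_2$ be the leader's true lead, and let $D=s_1-s_2$ be the lead that it displays. Put $\theta=(1-\rho_1)/\rho_1$.

**Lemma 2.2.** *Under UCB, if $D<-5\tau$ then $u_1=O(T^{-3})$. Otherwise*
$$u_1\le G-B-\theta\,\mathbb E[M/T_1]+O(T^{-2}),$$
*and if $D\ge5\tau$ the two sides agree up to $O(T^{-2})$.*

Both lemmas are proved in Section 5.1 of the appendix.

### 2.3 Related Work

Babaioff, Sharma and Slivkins [4] and Devanur and Kakade [7] proved lower bounds with exponent $2/3$ for deterministic mechanisms that are truthful for every click realization. Randomized payments avoid these bounds [3]. Corollary 3.1 recovers the exponent with no truthfulness requirement. It allows any randomized, bid-dependent learning algorithm, but keeps the second price rule fixed.

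Feng, Liaw and Zhou [9] analyze a UCB auction with myopic advertisers and use explore-then-commit for non-myopic ones. Chen, Feng and Zhao [6] prove a trade-off between regret and incentives for procurement payments that are frozen after bid-independent exploration. In our setting the bidder controls the exploration. Li, Mahdian and McAfee [12] find an incentive to overbid when advertisers are uncertain about their CTRs. Strategic arms that withhold rewards are studied in [5], and the bias of bandit sample means in [14, 15, 16]. We know of no earlier analysis of regret or revenue at the optimal bids of the game in [17].

Our proofs use Myerson's envelope argument [13] and the change of measure of Lai and Robbins [11]. That UCB has rare events of polynomial probability is known from work on regret tails [2, 8]. The maximization in Section 4.1 computes an optimal sub-Gaussian constant, as in [10, 1].

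## 3 Regret and the Leading Advertiser

In this section $n\ge3$. If the leader displays a lead of $D$, UCB selects each close rival about $m=L/D^2$ times. The ELM bias is then roughly $m^{-1/2}e^{-cm\delta^2}$, where
$$\delta=s_2-s_3 .$$
Reducing $D$ lowers this overcharge, and it costs almost nothing until $D$ is of order $\tau$.

### 3.1 Best-Response Analysis

**Theorem 3.1.** *Run UCB, and fix rival bids with $s_2\ge\kappa$, for example truthful ones. For $C/\sqrt T\le\varepsilon\le c$, define*
$$N=\frac{\log(2+\delta/\varepsilon)}{(\delta+\varepsilon)^2}.$$

*(a) Some $\varepsilon$-best response of the leader has $R\le C(\log T+N)$. If the rivals are truthful, their bids are $\varepsilon$-best responses to it.*

*(b) Every $\varepsilon$-best response of the leader has $R\ge c(\log T+N)$ and $D\le C\sqrt{(\log T)/N}$.*

The constants do not depend on $\delta$ or $\varepsilon$. The proof is in Section 5.2.

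An exact best response is an $\varepsilon$-best response for $\varepsilon=C/\sqrt T$. Hence, if $\delta\le1/\sqrt T$, the leader shades its score to at most $O(\sqrt{(\log T)/T})$ above the runner-up, and *UCB has linear regret*. The effect is not confined to ties. For $\delta\ge T^{-1/3}$, the displayed lead is at most $C\delta$ and the regret is at least $c(\log T)/\delta^2$, however large the true lead is.

**Remark 3.1.** For $\delta\le1/\sqrt{\log T}$, Lemma 2.2 and bounds (5.3) and (5.4) below show that the leader's player-regret is $\Theta(1/\sqrt{\log T})$. In [17] the lower bound was supported only by numerical evidence.

### 3.2 Optimality of Uniform Learning

One might hope to design a learning algorithm that anticipates this behavior. The following market rules that out.

All ads have CTR $\rho\in(0,1)$. Every rival has value $\beta\in[\kappa,\rho/2]$ and bids it. Advertiser 1 has a value $v\in[\beta,1]$, uses a measurable strategy $b(v)$, and wins with probability $\pi(v)$. Since it ought to win, we define the *allocation error*
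$$\mathrm{err}=\int_\beta^1(1-\pi(v))\,dv .$$
In this subsection $R$ is the learning regret at $v=1$, and the constants in the two results depend only on $\rho$ and $\beta$.

**Theorem 3.2.** *Let $n\ge3$. Take any $T$ and any learning algorithm, and suppose that $b(v)$ is a best response for every $v$. If $\mathrm{err}\le c$, then*
$$R\cdot\mathrm{err}^2\ \ge\ c\,n\log n .$$
*Uniform learning, with its truthful best response, has $R\cdot\mathrm{err}^2\le C\,n\log n$.*

For comparison, UCB with truthful bids and fixed $n$ has $R=O(\log T)$ and $\mathrm{err}=O(\sqrt{(\log T)/T})$, by Lemma 2.1. A single strategic advertiser removes this exponential advantage over uniform learning.

The idea is that a high value can imitate any lower one. If the lower values win reliably, the envelope argument gives the highest value almost its ideal utility. The ELM bias at its chosen bid must then be small, so its rivals must be sampled heavily. The same argument gives a version for welfare and approximate best responses.

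**Corollary 3.1.** *Suppose that for every $v$ the bid $b(v)$ is an $\varepsilon$-best response, and the auction stage loses at most $w$ in expected welfare per impression. If $0<\varepsilon+w\le c$, then*
$$R\ \ge\ \frac{c\,n\log n}{(\varepsilon+w)^2\log^2\frac1{\varepsilon+w}} .$$

For fixed $n$ this has two consequences.

- Take $b(v)=v$. Any algorithm with $R=O(\log T)$ has player-regret or welfare loss $\Omega\big(1/(\sqrt{\log T}\log\log T)\big)$ at some value.
- Take $\varepsilon=0$ and an auction stage of $H$ impressions. Applying the corollary with $w=H^{-1/3}(\log H)^{-2/3}$ shows that the welfare lost over both stages is $\Omega((H/\log H)^{2/3})$ at some value.

## 4 Revenue and the Trailing Advertiser

With two advertisers there is no ELM bias. For a fixed gap, [17] bounds both the player-regret and the revenue loss by $O(1/T)$. However, revenue is set by the losing bid, and the loser is nearly indifferent among all losing bids. What matters is the direction of its small remaining incentive.

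Throughout this section $n=2$ and $S=v_1\rho_1$, and we assume
$$v_2\rho_2<S<v_2 .$$
The second inequality says that ad 2 would win if it were always clicked. Against a truthful leader, advertiser 2 needs roughly $\widehat\rho_2>S/b_2$. A lower bid raises this threshold. It also shrinks $T_2$, which makes the threshold easier to reach by chance.

### 4.1 Equilibrium Analysis

Let $\sigma_k^2=\rho_k(1-\rho_k)$ and
$$h(\lambda)=\frac{\log\big(1+2\sigma_2^2(\cosh\lambda-1)\big)}{\lambda^2},\qquad h(0)=\sigma_2^2 .$$
Lemma 5.2 shows that $h$ has a unique maximizer $\lambda^*\ge0$, and that $\lambda^*>0$ exactly when $\sigma_2^2<1/6$. This includes all $\rho_2\le0.21$. Define
$$x^*=\frac{\rho_2e^{\lambda^*}}{1-\rho_2+\rho_2e^{\lambda^*}},\qquad b^\circ=\min\{v_2,\ S/x^*\}.$$

We assume that
$$\rho_1\le\tfrac12\qquad\text{and}\qquad \log(1/\sigma_2^2)<1/(2\sigma_1^2). \tag{4.1}$$
This ensures that ad 2 is more likely to be lucky than UCB is to abandon ad 1. It holds, for instance, whenever $\rho_1\le0.1$ and $0.005\le\rho_2\le0.5$.

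**Theorem 4.1.** *Run UCB and assume (4.1). For every $\eta>0$ and all large $T$, the bids that survive two rounds of deletion of strictly dominated bids satisfy*
$$|b_1-v_1|\le\eta,\qquad |b_2-b^\circ|\le\eta .$$
*In particular, any sequence of pure or mixed Nash equilibria converges to $(v_1,b^\circ)$, and its expected revenue per impression converges to*
$$\rho_2\min\{v_2,\ v_1\rho_1/x^*\}.$$
*If bids are confined to fixed finite sets containing $v_1$ and $b^\circ$ respectively, then $(v_1,b^\circ)$ is the unique equilibrium for large $T$.*

The proof, in Section 5.3, first shows that the leader prefers its highest bid, because that bid gives it the most data. It then computes the polynomial rate at which $u_2$ decays and optimizes the rate over $b_2$. The limit does not depend on $\gamma$.

**Example 4.1.** Take $\rho_1=0.09$, $\rho_2=0.1$, $v_1=2$ and $v_2=1$, the numbers of the first simulation in [17]. Then $\lambda^*\approx3.79$, $x^*\approx0.83$ and $b^\circ\approx0.22$. In the limit, UCB collects about 22% of the oracle revenue $v_2\rho_2$. Uniform learning collects all of it.

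**Remark 4.1.** When $\sigma_2^2<1/6$, Lemma 5.2 gives $x^*\ge1/(4\log(1/\sigma_2^2))$. For $v_1=2v_2$ and $\rho_1=\rho_2=\rho$, the limiting fraction of the oracle revenue is therefore $O(\rho\log(1/\rho))$ as $\rho\to0$.

### 4.2 Asymptotically Optimal Algorithms

The incentives in Theorem 4.1 are strict but polynomially small, so the theorem concerns exact equilibria only. A more efficient learning algorithm makes the trailing advertiser's incentive much larger.

**Definition 4.1.** An algorithm is *asymptotically optimal* if the following holds for all fixed bids and CTRs with $s_k<s_j$. First, $\mathbb E[T_k]=O(\log T)$. Second, if $s_j<b_k$, then
$$\mathbb E[T_k]\le(1+o(1))\frac{\log T}{\mathrm{kl}(\rho_k,s_j/b_k)},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. This is the rate of [11].

**Theorem 4.2.** *Use an asymptotically optimal algorithm, and let the leader bid $v_1$.*

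*(a) For every $\eta\in(0,1-S/v_2)$ there is $\alpha>0$ such that each fixed bid $b_2\ge S/(1-\eta)$ has $u_2=O(T^{-\alpha})$.*

*(b) For every $\alpha'>0$, each fixed bid $b_2>S$ close enough to $S$ has $u_2\ge T^{-\alpha'}$ for large $T$.*

*Hence the player-regret of advertiser 2 is $T^{-o(1)}$.*

This holds for all CTRs. It does not contradict [17], whose class of adaptive algorithms requires a lower bound on $T_2$ that these algorithms violate. It shows that some such requirement is necessary.

We leave open the exact equilibria for $n\ge3$, where the two kinds of underbidding interact.

## 5 Appendix

### 5.1 Proofs for Section 2

**Proof of Lemma 2.1.** Draw $T$ selection-log entries for each ad in advance. For $0<a<\gamma$, let $\mathcal G_a$ be the event that $|\bar y_k(m)-\rho_k|\le a\sqrt{L/m}$ for all $k$ and all $m\le T$. Hoeffding's maximal inequality on each block $2^i\le m<2^{i+1}$ gives
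$$\mathbb P(\mathcal G_a^c)\le2n(1+\log_2T)\,T^{-a^2}.$$
Compare the indices of ads $j\ne k$ in the last round in which $j$ is selected. On $\mathcal G_a$,
$$s_k+(\gamma-a)b_k\sqrt{L/T_k}\ \le\ s_j+(\gamma+a)b_j\sqrt{L/(T_j-1)}, \tag{5.1}$$
where the right side is infinite if $T_j=1$.

Take $a=\gamma/2\ge2$. Letting $k$ in (5.1) have the top score gives (i) for ad $j$. Letting $j$ have $T_j\ge T/n$ gives (ii) for all $k\ne j$, and (ii) is immediate for this $j$.

Given counts that satisfy (ii), Hoeffding's inequality shows that (iii) fails for ad $k$ with probability at most $2T^{-32/9}$. Let $\Omega$ be the intersection of $\mathcal G_{\gamma/2}$ with (iii). On $\Omega$, the estimated score of ad $k$ trails that of a top-scoring ad by at least $(\Delta_k-4\tau)/3$. ∎

**Proof of Lemma 2.2.** Realized utility lies in $[0,1]$, so the first claim follows from Lemma 2.1.

Let $D\ge-5\tau$. On $\Omega$ we have $T_1\ge cT$ and $\widehat\rho_1=\rho_1+O(\tau)$. By (iii),
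$$M\le\tfrac23\max_js_j+\tfrac13s_2+\tau\le v_1\rho_1-\kappa/3+\tau .$$
Thus $M/\widehat\rho_1<v_1$ on $\Omega$. The realized utility there is at most $v_1\rho_1-M\rho_1/\widehat\rho_1$, with equality if $D\ge5\tau$.

Put $z=\widehat\rho_1/\rho_1-1$. On $\Omega$ we have $\rho_1/\widehat\rho_1=1-z+z^2-z^3+O(z^4)$. Since $z$ and $M$ are bounded, we may take expectations of this expansion over the whole space at a cost of $O(T^{-3})$. Given the counts, $z$ is independent of $M$. It has mean $0$, variance $\theta/T_1$, and third and fourth moments $O(T_1^{-2})$. Finally, $\mathbb E[T_1^{-2}]=O(T^{-2})$. ∎

### 5.2 Proofs for Section 3

We use a standard reverse Chernoff bound.

**Lemma 5.1.** *Let $\rho\in[\kappa,1-\kappa]$, $m\ge1$ and $0\le t\le\kappa/2$. Then $\mathbb P(\mathrm{Bin}(m,\rho)\ge m(\rho+t))\ge ce^{-Cmt^2}$, with constants depending only on $\kappa$.*

*Proof.* Call the event $A$ and let $q=\rho+t$. We have $\mathbb P_q(A)\ge c$, by the Berry–Esseen theorem for large $m$ and by $\mathbb P_q(A)\ge q^m$ otherwise. Cauchy–Schwarz applied to the likelihood ratio gives
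$$\mathbb P_q(A)^2\le\mathbb P_\rho(A)\Big(1+\frac{t^2}{\rho(1-\rho)}\Big)^m.\qquad∎$$

For any learning algorithm, condition on the counts and apply Jensen's inequality to $\widehat\rho_2$. This gives
$$B\ \ge\ \mathbb E\Big(\max_{k\ge3}b_k\widehat\rho_k-s_2\Big)_+ . \tag{5.2}$$

**Proof of Theorem 3.1.** Write $f_a(m)=m^{-1/2}e^{-am\delta^2}$. This function is convex and decreasing in $m$.

*Upper bound on the bias.* Let $D\ge5\tau$ and $\delta_k=s_2-s_k\ge\delta$ for $k\ge3$. We have
$$B\le\sum_{k\ge3}\mathbb E(b_k\widehat\rho_k-b_2\widehat\rho_2)_+ .$$
Given counts that satisfy (ii), the $k$-th difference has mean $-\delta_k$. It is sub-Gaussian with variance proxy
$$\frac14\Big(\frac{b_k^2}{T_k}+\frac{b_2^2}{T_2}\Big)\le\nu^2,\qquad \nu=\frac{\delta_k+3D}{4\sqrt L}.$$
Integrating the tail bounds its expected positive part by $\sqrt{\pi/2}\,\nu e^{-\delta_k^2/(2\nu^2)}$. If $\delta_k\ge3D$, this is $O(T^{-2})$. Otherwise $\nu\le3D/(2\sqrt L)$. Therefore
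$$B\le2n\,f_{2/9}(L/D^2)+O(T^{-2}). \tag{5.3}$$

*Lower bound on the bias.* Suppose $\delta\le\kappa^2/4$. Apply Lemma 5.1 to ad 3 with $t=\delta/b_3+\kappa/(4\sqrt{T_3})$. By (5.2) and convexity, every bid of the leader has
$$B\ge c\,\mathbb E[f_C(T_3)]\ge c\,f_C(\mathbb E[T_3]). \tag{5.4}$$

*The scale $N$.* With $r=\delta/\varepsilon$, for any $A>0$,
$$\frac{f_a(AN)}{\varepsilon}=\frac{1+r}{\sqrt{A\log(2+r)}}\,(2+r)^{-aAr^2/(1+r)^2}. \tag{5.5}$$
If $aA\le1/2$, this is at least $1/(2\sqrt A)$, because $\log(2+r)\le2+r$. If $aA\ge4$, it is at most $2/\sqrt{A\log2}$, as one sees by treating $r\le1$ and $r>1$ separately.

*Part (a).* Let $m=\max\{AN,L/G^2\}$ for a large constant $A$, and let the leader bid so that $D=\sqrt{L/m}$. This bid is admissible, since $D\le G$ and $s_2\ge\kappa$. Because $N\le\varepsilon^{-2}$, the assumption $\varepsilon\ge C/\sqrt T$ gives $D\ge5\tau$.

By (5.3), (5.5) and Lemma 2.2, this bid earns at least $G-\varepsilon/2$. No bid earns more than $G+O(T^{-2})$, so it is an $\varepsilon$-best response. Bound (i) gives $R\le Cm$.

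If the rivals are truthful, any admissible deviation leaves a rival at least $5\tau$ behind. The deviation then earns $O(T^{-3})\le\varepsilon$.

*Part (b).* By part (a), an $\varepsilon$-best response earns at least $G-2\varepsilon\ge\kappa/2$. Lemma 2.2 then forces $D\ge-5\tau$ and $B\le3\varepsilon$.

Bound (ii) always gives $\mathbb E[T_3]\ge cL$. If $\delta\le\kappa^2/4$, then (5.4) and (5.5) give $\mathbb E[T_3]\ge cN$. If $\delta>\kappa^2/4$, then $N\le CL$ and the same conclusion holds. Hence $R\ge\kappa\,\mathbb E[T_3]\ge c(L+N)$.

When $D>0$, bound (i) gives $\mathbb E[T_3]\le CL/D^2$. This yields the bound on $D$. ∎

**Proof of Theorem 3.2.** Let $U(v)\ge0$ be the supremum of advertiser 1's utility at value $v$. Let $B$ be the ELM bias at the bid $b(1)$.

*The bias is paid in full.* Since $M\le\beta\le\rho/2$, the quantity $\rho-2M+M\widehat\rho_1/\rho$ is nonnegative. When $\widehat\rho_1>0$, it is also at least $\rho(1-M/\widehat\rho_1)$, being the tangent to this concave function at $\widehat\rho_1=\rho$. It therefore bounds the realized utility at $v=1$. Conditional independence gives
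$$u_1\le\rho-\mathbb E[M]=\rho(1-\beta)-B\qquad\text{at }v=1. \tag{5.6}$$

*The envelope.* A value $v'>v$ may bid $b(v)$, so $U(v')\ge U(v)+\rho\pi(v)(v'-v)$. Thus $U$ is nondecreasing and $U'\ge\rho\pi$ almost everywhere. It follows that
$$U(1)\ge\rho\int_\beta^1\pi(v)\,dv=\rho(1-\beta)-\rho\,\mathrm{err}.$$
Together with (5.6), this gives $B\le\rho\,\mathrm{err}$.

*Small bias needs many samples.* Let $\bar m$ be the average of $\mathbb E[T_3],\dots,\mathbb E[T_n]$ at $v=1$, so that $R\ge cn\bar m$. With probability at least $1/2$ we have $\sum_{k\ge3}T_k\le2(n-2)\bar m$. In that case at least $(n-2)/2$ of these ads have $T_k\le4\bar m$.

Take $t=c_0\min\{1,\sqrt{(\log n)/\bar m}\}$ for a small constant $c_0$. Apply Lemma 5.1 with $\min\{\rho,1-\rho\}$ in place of $\kappa$. Given the counts, each of those ads independently has $\widehat\rho_k\ge\rho+t$ with probability at least $c/n$. So with constant probability at least one does. By (5.2),
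$$B\ge c\min\Big\{1,\sqrt{(n\log n)/R}\Big\}. \tag{5.7}$$
Combined with $B\le\rho\,\mathrm{err}$, this proves the lower bound.

*Uniform learning.* Let every $T_k$ equal $m$, so that $R\le nm$. Put $Z=\max_k|\widehat\rho_k-\rho|$. If $Z\le\rho/2$, every truthful value above $\beta+2Z$ wins. So in all cases the set of losing values has length at most $2Z/\rho$. Since $\mathbb E[Z]\le\sqrt{\log(2n)/(2m)}$, we get $\mathrm{err}^2\le C(\log n)/m$. ∎

**Proof of Corollary 3.1.** The welfare assumption implies $\rho(v-\beta)(1-\pi(v))\le w$. Put $a_j=\beta+2^{-j}(1-\beta)$, so that $a_{j-1}-a_j=a_j-\beta$. Letting the value $a_{j-1}$ bid $b(a_j)$ gives
$$U(a_{j-1})\ge U(a_j)+\rho(a_{j-1}-a_j)-\varepsilon-w .$$
Sum over $j=1,\dots,\ell$ and use (5.6). The result is $B\le2^{-\ell}+(\ell+1)(\varepsilon+w)$. Now take $\ell=\lceil\log_2\frac1{\varepsilon+w}\rceil$ and apply (5.7). ∎

### 5.3 Proofs for Section 4

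Here constants may also depend on the instance and on $\eta$. Let $I(y)=\mathrm{kl}(y,\rho_2)$, with $I(y)=\infty$ for $y>1$. For $x>\rho_2$ define
$$J(x)=\min_{0\le y\le\rho_2}\frac{I(x)+I(y)}{(x-y)^2}.$$
The two terms reflect how ad 2 wins. A poor selection log with mean $y$ stops its exploration early, and its short held-out log then reaches $x$.

**Lemma 5.2.** *The function $h$ has a unique maximizer $\lambda^*$, which is positive exactly when $\sigma_2^2<1/6$. For $x_0\in(\rho_2,1)$, the unique minimizer of $J$ on $[x_0,\infty)$ is $\max\{x_0,x^*\}$, and the minimum is at most $\log(1/\sigma_2^2)$. If $\lambda^*>0$, then $x^*\ge1/(4\log(1/\sigma_2^2))$.*

*Proof.* Let $\psi(\lambda)=\log(1-\rho_2+\rho_2e^\lambda)$, the convex conjugate of $I$. Note that $x^*=\psi'(\lambda^*)$. With $p=2\sigma_2^2$ and $q=1-p$, put
$$\Psi(\lambda)=\psi(\lambda)+\psi(-\lambda)=\log(q+p\cosh\lambda),$$
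so that $h=\Psi/\lambda^2$.

The sign of $h'$ is that of $g=\lambda\Psi'-2\Psi$. We have $g(0)=g'(0)=0$ and
$$g''(\lambda)=\lambda\Psi'''(\lambda)=\frac{\lambda p\sinh\lambda\,(q^2-2p^2-pq\cosh\lambda)}{(q+p\cosh\lambda)^3}.$$
The last factor of the numerator decreases from $1-3p$ to $-\infty$. If $p\ge1/3$, then $g<0$ on $(0,\infty)$. If $p<1/3$, then $g$ is first convex and positive, then concave, and it tends to $-\infty$, so it changes sign exactly once. In both cases $h$ increases strictly up to $\lambda^*$ and decreases strictly afterwards.

For $d,K>0$ we have $d^2/(4K)=\max_{\lambda>0}(\lambda d-K)/\lambda^2$. Use this with $d=x-y$ and $K=I(x)+I(y)$, and maximize over $y$ first. For $x\in(\rho_2,1]$ we get
$$\frac1{4J(x)}=\max_{\lambda>0}F(x,\lambda),\qquad F(x,\lambda)=\frac{\lambda x-I(x)+\psi(-\lambda)}{\lambda^2}.$$
Moreover $F(x,\lambda)\le h(\lambda)$, with equality exactly when $x=\psi'(\lambda)$. So if $\lambda^*>0$, then $x^*$ is the unique global minimizer of $J$.

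Next let $x^*<x'<x\le1$, and write $x'=\psi'(\mu)$ with $\mu>\lambda^*$. Let $\lambda$ attain the maximum for $x$.

- If $\lambda>\mu$, then $F(x,\lambda)\le h(\lambda)<h(\mu)=F(x',\mu)$.
- If $\lambda\le\mu$, then $\lambda z-I(z)$ decreases strictly on $[x',1]$, so $F(x,\lambda)<F(x',\lambda)$.

Thus $J(x')<J(x)$, which identifies the constrained minimizer. The minimum is at most $J(1)\le I(1)+I(0)=\log(1/\sigma_2^2)$.

Finally, $I''\ge1/x$ on $(0,x)$. Hence $I(x)+I(y)\ge(x-y)^2/(4x)$, and so $J(x)\ge1/(4x)$. Taking $x=x^*$ gives the last claim. ∎

**Lemma 5.3.** *Run UCB with $\rho_1\le1/2$, and let the bids vary with $T$ so that $b_1\rho_1/b_2\to x>\rho_2$. Then*
$$u_2\le T^{-\gamma^2\min\{J(x),\,1/(2\sigma_1^2)\}+o(1)} .$$
*If $x<1$, then also $u_2\ge T^{-\gamma^2J(x)-o(1)}$.*

*Proof.* We use the Chernoff bound and the standard estimates
$$\frac{e^{-mI(y)}}{m+1}\le\mathbb P(\mathrm{Bin}(m,\rho_2)=my)\le e^{-mI(y)}\qquad\text{for integer }my .$$

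Fix a small $\eta>0$. Let $\mathcal E$ be the event that ad 1's index exceeds $b_2(x-\eta)$ at every count $m\le T$, and is below $b_2(x+\eta)$ at every count $m\in[T/2-1,T]$. This event depends only on ad 1's selection-log entries.

The second condition fails with exponentially small probability. For large $T$, the first fails at $m$ only if $\bar y_1(m)\le\rho_1-\eta'-\gamma\sqrt{L/m}$, for a constant $\eta'>0$. Since $\mathrm{kl}(y,\rho_1)\ge(\rho_1-y)^2/(2\sigma_1^2)$ for $y\le\rho_1\le1/2$, this has probability at most $T^{-\gamma^2/(2\sigma_1^2)}e^{-cm}$. Summing over $m$ gives
$$\mathbb P(\mathcal E^c)=O\big(T^{-\gamma^2/(2\sigma_1^2)}\big).$$

*Upper bound.* On $\mathcal E$, the event $T_2>T/2$ requires ad 2's index to exceed $b_2(x-\eta)$ at a count of at least $T/2-1$. This is exponentially unlikely. If $T_1\ge T/2$, then $|b_1\widehat\rho_1/b_2-x|\le\eta$, except with exponentially small probability.

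Outside these events, consider the last selection of ad 1. At that time ad 2 has some count $m\le T_2$ and selection-log mean $y$ with
$$y+\gamma\sqrt{L/m}\le x+\eta . \tag{5.8}$$
To win, ad 2 needs $\widehat\rho_2\ge x-\eta$. Given the selection log, this has probability at most $e^{-mI(x-\eta)}$. Therefore
$$u_2\le O\big(T^{-\gamma^2/(2\sigma_1^2)}\big)+\sum_{(m,y)\text{ satisfying }(5.8)}e^{-m(I(y)+I(x-\eta))}.$$

The terms with $m>L^2$ sum to less than any power of $T$. There are $O(L^4)$ other terms, and by (5.8) the exponent of each is at least
$$\gamma^2L\,\frac{I(y)+I(x-\eta)}{(x+\eta-y)^2}.$$
This ratio is minimized at some $y\le\rho_2$, and its minimum tends to $J(x)$ as $\eta\to0$.

*Lower bound.* Let $y$ attain $J(x)$, and put $m=\lceil\gamma^2L/(x-\eta-y)^2\rceil$. With probability $e^{-mI(y)-o(L)}$, independently of $\mathcal E$, the first $m$ selection-log entries of ad 2 contain exactly $\lfloor my\rfloor$ clicks. Its index at count $m$ is then at most $b_2(x-\eta)$, so $T_2\le m$ on $\mathcal E$.

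Put $z=x+2\eta<1$. For every $t\le m$, convexity gives $tI(\lceil tz\rceil/t)\le mI(z)+I(1)/(1-z)$. So, given $T_2=t$, we have $\widehat\rho_2\ge z$ with probability at least $e^{-mI(z)-o(L)}$. Independently, $b_1\widehat\rho_1\le b_2(x+\eta)$ with probability tending to one.

When all these events occur, ad 2 wins at a price of at most $(1-\eta)v_2$. Realized utility is never negative, so $u_2\ge e^{-m(I(y)+I(z))-o(L)}$. Let $\eta\to0$. ∎

**Proof of Theorem 4.1.** *First round.* Fix $\eta\le\kappa/2$. We show that for large $T$, the bid $v_1$ is strictly better than every $b_1\le v_1-\eta$, against every $b_2$.

By Lemma 2.2, truthful bidding earns $G-O(1/T)\ge\kappa/2$. So we need only consider bids $b_1$ with $D\ge-5\tau$, and for these $T_1\ge cT$ on $\Omega$. Given the counts, $M$ has mean $s_2$. Lemma 2.2 therefore gives
$$u_1(v_1)-u_1(b_1)\ge\theta s_2\big(\mathbb E_{b_1}[1/T_1]-\mathbb E_{v_1}[1/T_1]\big)-O(T^{-2}).$$
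We always have $1/T_1\ge1/T+T_2/T^2$. At the bid $v_1$ we have $T_2=O(L)$ on $\Omega$, so there this is an equality up to $O(L^2/T^3)$. It is thus enough to prove that
$$\mathbb E_{b_1}[T_2]-\mathbb E_{v_1}[T_2]\ge cL .$$

For any fixed $a\in(0,\gamma)$ we have $\mathbb P(\mathcal G_a)\to1$. Apply (5.1) with $(j,k)=(2,1)$ at the bid $v_1$, and with $(j,k)=(1,2)$ at the bid $b_1$. Uniformly in $b_1$ and $b_2$,
$$\frac{\mathbb E_{v_1}[T_2]}L\le\frac{(\gamma+a)^2b_2^2}{G^2}+o(1),\qquad \frac{\mathbb E_{b_1}[T_2]}L\ge\frac{(\gamma-a)^2b_2^2}{(G-\eta\rho_1)^2}-o(1).$$
The first bound also uses $T_2=O(L)$ on $\Omega\setminus\mathcal G_a$. Since $G\le1$, choosing $a$ with $(\gamma-a)/(\gamma+a)>1-\eta\rho_1$ proves the claim. Hence there is a sequence $\eta_T\to0$ such that only bids $b_1\ge v_1-\eta_T$ survive.

*Second round.* Let $x_0=S/v_2$ and $x^\circ=S/b^\circ=\max\{x_0,x^*\}$, which lies in $(\rho_2,1)$. Suppose that for infinitely many $T$ there are bids $b_1\ge v_1-\eta_T$ and $|b_2-b^\circ|\ge\eta$ with $u_2(b_1,b_2)\ge u_2(b_1,b^\circ)$.

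Along a subsequence, $b_1\rho_1/b_2$ converges to some $x\ge x_0$ with $x\ne x^\circ$. Lemma 5.2 and (4.1) give
$$J(x^\circ)<\min\{J(x),\,1/(2\sigma_1^2)\}.$$
By Lemma 5.3, $u_2(b_1,b_2)/u_2(b_1,b^\circ)\to0$, a contradiction. So for large $T$, the bid $b^\circ$ strictly dominates all such $b_2$ against the surviving bids of the leader.

*Equilibria and revenue.* Nash equilibria put no mass on deleted bids. The only dominating bids we used are $v_1$ and $b^\circ$, which proves the claim about finite bid sets. At the surviving bids, ad 1 wins on $\Omega$ and the revenue per impression is $M(1+O(\tau))$. The expected revenue is therefore $b_2\rho_2+o(1)$. ∎

**Proof of Theorem 4.2.** (a) Let $\mathbb P'$ be the law when $\rho_2$ is replaced by $1-\eta/2$. Under $\mathbb P'$, ad 2 has the higher score, so $\mathbb E'[T_1]=O(L)$. Each selection-log entry of ad 2 has likelihood ratio at most $2/\eta$. With $m=L/(2\log(2/\eta))$, Markov's inequality gives
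$$\mathbb P(T_2\le m)\le\sqrt T\;\mathbb P'(T_2\le m)=O(L/\sqrt T).$$
Also $\mathbb P(T_1<T/2)=O(L/T)$.

For ad 2 to win, either $\widehat\rho_2\ge(\rho_2+S/v_2)/2$ or $v_1\widehat\rho_1\le(v_2\rho_2+S)/2$. Given $T_2>m$ and $T_1\ge T/2$, Hoeffding's inequality bounds these probabilities by $e^{-m(S/v_2-\rho_2)^2/2}$ and $e^{-cT}$. This proves (a).

(b) Let $S<b_2<v_2$. With probability at least $1/2$, we have $T_2\le2\mathbb E[T_2]=O(L)$. Given this, every held-out impression of ad 2 is clicked with probability at least $\rho_2^{2\mathbb E[T_2]}$. Independently given the counts, $v_1\widehat\rho_1<b_2$ with probability tending to one.

Ad 2 then wins at a price below $b_2$. Hence
$$u_2\ge T^{-2\log(1/\rho_2)/\mathrm{kl}(\rho_2,\,S/b_2)-o(1)}.$$
The divergence tends to infinity as $b_2\downarrow S$, which proves (b). Since (a) covers the truthful bid, the player-regret is $T^{-o(1)}$. ∎
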